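\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\diag}{diag}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}_+}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Superconvergence of free self-normalized sums]{Superconvergence and a Local Edgeworth Expansion for Free Self-normalized Sums}
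\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a local limit theorem for self-normalized sums of free self-adjoint random variables. Suppose that the variables are centered with finite variances and that a truncated fourth Lyapunov fraction lies below an absolute constant. Then the self-normalized sum is a bounded operator whose spectrum is a single interval, even if the summands are unbounded. We expand the endpoints and the density to first order, with a relative error for the density that is uniform up to the endpoints. In this setting, the total variation and $\infty$-Wasserstein distances to the semicircle law are at most of the order of the third Lyapunov fraction, and Lindeberg's condition implies strong convergence. For identical distributions with finite third moment, we find the exact asymptotic constants in the Kolmogorov and total variation distances. A version without moment assumptions, valid away from the points $\pm1$, gives strong and total variation convergence for centered identically distributed variables in the domain of attraction of the normal law.
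\end{abstract}

\maketitle

\section{Introduction}

For free self-adjoint random variables $X_1,X_2,\dots$, put
\begin{equation*}
S_n:=\sum_{i=1}^nX_i,\qquad V_n:=\Big(\sum_{i=1}^nX_i^2\Big)^{1/2},\qquad U_n:=V_n^{-1/2}S_nV_n^{-1/2}.
\end{equation*}
The \emph{self-normalized sum} $U_n$ was introduced by Neufeld \cite{Neu}, who estimated the Kolmogorov distance between its distribution $\mu_n$ and the standard semicircle law $\omega$. Our purpose is to describe $\mu_n$ itself, that is, its support and its density, under conditions that allow unbounded summands.

\subsection{The classical background}
For independent identically distributed random variables, $S_n/V_n$ is asymptotically standard normal exactly when the summands are centered and lie in the domain of attraction of the normal law. Gin\'e, G\"otze, and Mason \cite{GGM}, who proved this, also showed that all moments of $S_n/V_n$ then converge, although the summands may have infinite variance. Berry--Esseen bounds of the order of the third Lyapunov fraction are due to Bentkus and G\"otze \cite{BG} and to Bentkus, Bloznelis, and G\"otze \cite{BBG}. Finer statements require some smoothness of the underlying distribution. Hall \cite{Hall} derived Edgeworth expansions for non-singular distributions under minimal moment conditions, and Beckedorf and Rohde \cite{BR} obtained local and total variation versions under further assumptions.

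\subsection{The free setting -- Main results}
Throughout, $(\A,\varphi)$ is a $W^*$-probability space with a faithful normal tracial state, and random variables are operators affiliated with $\A$. By the GNS construction, this covers $C^*$-probability spaces with a faithful trace. For centered variables with finite variances, let
\[
B_n^2:=\sum_{i=1}^n\varphi(X_i^2),\qquad L_{kn}:=B_n^{-k}\sum_{i=1}^n\varphi(|X_i|^k),\qquad L_{S,kn}:=B_n^{-k}\sum_{i=1}^n\|X_i\|^k .
\]
We write $\Delta$ for the Kolmogorov distance, $\TV(\mu,\nu):=\sup_E|\mu(E)-\nu(E)|$ for the total variation distance, and $W_\infty$ for the $\infty$-Wasserstein distance, which is the uniform distance between quantile functions.

For bounded summands with $L_{S,4n}<1/16$ and $L_{S,3n}<1/(2e)$, Neufeld \cite[Theorem 1.1]{Neu} proved
\begin{equation}\label{eq:N1}
\Delta(\mu_n,\omega)\le C\max\big\{L_{S,3n}|\log L_{S,3n}|,\ L_{S,4n}^{1/2}|\log L_{S,4n}|\big\}.
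\end{equation}
She also showed that $L_{S,4n}\to0$ implies \emph{strong convergence} of $U_n$ to a standard semicircular element, meaning that the trace and the norm of every polynomial in $U_n$ converge. For unbounded summands with finite fourth moments that satisfy Lindeberg's condition, and for large $n$, she obtained \cite[Theorem 1.4]{Neu}
\begin{equation}\label{eq:N2}
\Delta(\mu_n,\omega)\le C\big(L_{4n}^{1/4}+\sqrt n\,L_{4n}^{3/4}+nL_{4n}^{5/4}\big),
\end{equation}
which is of order $n^{-1/4}$ for identical distributions.

Much more is known for $S_n/B_n$. Chistyakov and G\"otze \cite{CG08,CG13} found the optimal rate and asymptotic expansions for identical distributions. For non-identical distributions, after the work in \cite{CG08,Neu25}, Maejima and Sakuma \cite{MS} recently proved the Kolmogorov bound $CL_{3n}$. Convergence of densities and supports, called \emph{superconvergence}, was discovered by Bercovici and Voiculescu \cite{BV} for bounded summands; see also \cite{Kar}. Convergence of densities persists for unbounded summands \cite{Wang,BHWZ}. Convergence of supports does not, because a single unbounded summand makes $S_n$ unbounded.

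Our main theorem shows that self-normalization removes this obstruction. Let $\nu_i$ denote the distribution of $X_i/B_n$, and set
\begin{equation}\label{eq:alpharho}
\alpha_n:=\sum_{i=1}^n\int_{|x|\le1}x^3\,\nu_i(dx),\qquad \rho_n:=\sum_{i=1}^n\int_\R\min\{x^4,x^2\}\,\nu_i(dx).
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $X_1,\dots,X_n$ be free self-adjoint random variables with mean zero and finite variances such that $B_n>0$ and $\rho_n\le c$. Then $V_n\ge B_n/2$, the operator $U_n$ is bounded, and its spectrum is an interval $[a_n,b_n]$. The measure $\mu_n$ has a continuous density, given on $[a_n,b_n]$ by
\begin{equation}\label{eq:density}
f_n(x)=\frac1{2\pi}\sqrt{(x-a_n)(b_n-x)}\,\Big(1+\frac{\alpha_nx}2+\theta_n(x)\Big),
\end{equation}
where
\begin{equation}\label{eq:errors}
|a_n+2+\alpha_n|+|b_n-2+\alpha_n|+\sup_x|\theta_n(x)|\le C\rho_n .
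\end{equation}
\end{theorem}

No smoothness is required of the $\nu_i$, and the order of the remainder cannot be improved in general; see Remark \ref{rem:sharp}. To deduce rates of convergence, put $\delta_n:=|\alpha_n|+\rho_n$. We have $\rho_n\le\min\{1,L_{3n},L_{4n}\}$ and $|\alpha_n|\le\min\{L_{3n},\rho_n^{1/2}\}$, so that
\begin{equation}\label{eq:delta}
\delta_n\le2\min\{L_{3n},L_{4n}^{1/2}\}.
\end{equation}

\begin{cor}\label{cor:rates}
Under the assumptions of Theorem \ref{thm:main}, with suitable absolute constants $c,C$, we have
\[
\Delta(\mu_n,\omega)\le\TV(\mu_n,\omega)\le C\delta_n\qquad\text{and}\qquad W_\infty(\mu_n,\omega)\le C\delta_n .
\]
Suppose that a sequence of free centered self-adjoint variables with finite variances satisfies Lindeberg's condition, i.e.\ $\sum_{i=1}^n\int_{|x|>\varepsilon}x^2\nu_i(dx)\to0$ for every $\varepsilon>0$. Then $\delta_n\to0$, the densities $f_n$ converge uniformly to the density $f_\omega$ of $\omega$, and $U_n$ converges strongly to a standard semicircular element. In particular, all moments converge and $\|U_n\|\to2$.
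\end{cor}

The total variation bound is trivial for $\rho_n>c$, so it holds whenever $U_n$ is defined. By \eqref{eq:delta}, it therefore improves both \eqref{eq:N1} and \eqref{eq:N2}: the logarithms and operator norms disappear, third moments suffice, and the metric is stronger. For identical distributions we can identify the leading terms.

\begin{cor}\label{cor:iid}
Let $(X_i)_{i\in\mathbb N}$ be free, self-adjoint, and identically distributed with $\varphi(X_1)=0$, $\varphi(X_1^2)=1$, and $\varphi(|X_1|^3)<\infty$. Put $\kappa:=\varphi(X_1^3)$. Then Theorem \ref{thm:main} applies for large $n$, both $\sqrt n(a_n+2)$ and $\sqrt n(b_n-2)$ tend to $-\kappa$, and
\[
\sqrt n\,\Delta(\mu_n,\omega)\to\frac{\sqrt2}{3\pi}|\kappa|,\qquad \sqrt n\,\TV(\mu_n,\omega)\to\frac{2\sqrt2-1}{3\pi}|\kappa| .
\]
If $\kappa=0$ and $\varphi(X_1^4)<\infty$, then $\TV(\mu_n,\omega)$ and $W_\infty(\mu_n,\omega)$ are $O(n^{-1})$.
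\end{cor}

Finite variances are needed only to control the density near the points $\pm1$. Our last theorem dispenses with moments altogether.

\begin{theorem}\label{thm:nomoments}
For every $\tau\in(0,1/5]$ there are $c_\tau,C_\tau>0$ with the following property. Let $X_1,\dots,X_n$ be arbitrary free self-adjoint random variables, let $B_n$ be any positive number, and let $\nu_i$ be the distribution of $X_i/B_n$. Define $\alpha_n$ by \eqref{eq:alpharho} and put
\[
\rho_n^*:=\sum_{i=1}^n\Big(\int_\R\min\{x^4,1\}\,\nu_i(dx)+\Big|\int_{|x|\le1}x\,\nu_i(dx)\Big|\Big)+\Big|\sum_{i=1}^n\int_{|x|\le1}x^2\,\nu_i(dx)-1\Big| .
\]
If $\rho_n^*\le c_\tau$, then $V_n\ge B_n/2$ and $U_n$ is bounded. Let $a_n$ and $b_n$ be the minimum and maximum of its spectrum. On $\{x\in[a_n,b_n]:|x-1|>\tau,\ |x+1|>\tau\}$, the measure $\mu_n$ has a continuous density of the form \eqref{eq:density}, and \eqref{eq:errors} holds with $C_\tau\rho_n^*$ on the right-hand side.

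Consequently, if $\rho_n^*\to0$, then $\TV(\mu_n,\omega)\to0$, $W_\infty(\mu_n,\omega)\to0$, and $U_n$ converges strongly to a standard semicircular element. For suitable $B_n$, this applies to all free identically distributed variables whose distribution is centered and lies in the domain of attraction of the normal law.
\end{theorem}

The proofs in \cite{Neu} compare the resolvents of $U_n$ and $S_n/B_n$ at some distance from the real axis. We need to reach the axis, so we derive an exact equation for the Cauchy transform of $\mu_n$. For polynomials in free variables, this is done by linearization and matrix-valued subordination \cite{BMS}. We follow that strategy, but the square root in $V_n$ leads us to an infinite-dimensional linearization. It is based on the identity
\begin{equation}\label{eq:arcsine}
\frac1v=\int_0^1\frac{\lambda(dt)}{1-t+tv^2}\quad(v>0),\qquad \lambda(dt):=\frac{dt}{\pi\sqrt{t(1-t)}} .
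\end{equation}
We solve the resulting subordination equations in an algebra of integral operators. To identify their solution with the resolvent, we adapt the expansion in reduced words used by Haagerup \cite{Haa} and Lehner \cite{Leh}. What remains is a scalar perturbation of the semicircle equation, which we treat by Rouch\'e's theorem in the spirit of \cite{BV,Kar}.

\subsection*{Organization}
Section \ref{sec:prelim} fixes the setting and gives a first bound on $\|U_n\|$. The equation for the Cauchy transform is derived in Section \ref{sec:sub}. In Section \ref{sec:proofs} we analyze it and prove the results stated above.

\section{Preliminaries}\label{sec:prelim}

\subsection{Unbounded random variables and free products}\label{sec:free}
The operators affiliated with $\A$ form a $*$-algebra $\Aff(\A)$. Its order is preserved by the maps $T\mapsto R^*TR$, and the square root is monotone on its positive cone; see \cite[Section 2.2]{Neu} and the references there. For free, bounded, centered self-adjoint $Y_1,\dots,Y_n$, Voiculescu's inequality \cite[Lemma 3.2]{Voi} states that
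\begin{equation}\label{eq:voi}
\Big\|\sum_iY_i\Big\|\le\max_i\|Y_i\|+2\Big(\sum_i\varphi(Y_i^2)\Big)^{1/2}.
\end{equation}

Since $U_n$ is scale invariant, we assume from now on that $B_n=1$, so that $X_i$ has distribution $\nu_i$. We may also assume that $\A$ is generated by the algebras $W^*(X_i)$. Let $\K:=\mathcal L^2(\A,\varphi)\subset\Aff(\A)$, with norm $\|\cdot\|_2$. A \emph{reduced word} is a non-empty product of centered elements of the algebras $W^*(X_j)$ in which neighboring indices differ. Let $\K_i$ be the closed span of the reduced words whose first index is $i$. By the free product construction \cite[Chapter 1]{VDN},
\[
\K=\CC1\oplus\K_1\oplus\dots\oplus\K_n ,
\]
and for each $i$ the map $h\otimes\xi\mapsto h(X_i)\xi$ extends to a unitary
\begin{equation}\label{eq:unitary}
L^2(\nu_i;\K_i^\perp)\cong\K .
\end{equation}
Under \eqref{eq:unitary}, constant functions correspond to $\K_i^\perp$, functions with mean zero correspond to $\K_i$, and multiplication by $x$ corresponds to left multiplication by $X_i$.

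\subsection{The setting of the proofs}
We prove Theorems \ref{thm:main} and \ref{thm:nomoments} together and distinguish them by an exponent $p$. For Theorem \ref{thm:main}, let $p=2$ and $\tau=1/5$. For Theorem \ref{thm:nomoments}, let $p=0$. We write $S,V,U,\mu,\alpha$ without the index $n$, and we let $G(z):=\varphi((z-U)^{-1})$ for $\Im z>0$.

Denote by $m_i,s_i,\beta_i$ the integrals of $x,x^2,x^3$ over $[-1,1]$ with respect to $\nu_i$, so that $\alpha=\sum_i\beta_i$. Put
\[
\eta_i:=|m_i|+\int_\R\min\{x^4,|x|^p\}\,\nu_i(dx),\qquad \rho:=\sum_i\eta_i+\Big|\sum_is_i-1\Big| .
\]
If $p=0$, then $\rho=\rho_n^*$. If $p=2$, then both $\sum_i|m_i|$ and $|\sum_is_i-1|$ are at most $\sum_i\int_{|x|>1}x^2\nu_i(dx)$, and hence $\rho\le3\rho_n$.

All constants below, including those in the $O$-notation, depend only on $\tau$. We assume that $\rho$ lies below such a constant, which will be decreased finitely many times. The Cauchy--Schwarz inequality gives
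\begin{equation}\label{eq:small}
|\beta_i|\le s_i\le\sqrt{\eta_i}\le\sqrt\rho,\qquad |\alpha|\le\sum_i|\beta_i|\le\sum_i\sqrt{s_i\eta_i}\le\sqrt{2\rho}.
\end{equation}

\subsection{Boundedness of the self-normalized sum}
The following estimate uses the splitting of a free sum along the spaces $\K_i$ that is familiar from proofs of \eqref{eq:voi}.

\begin{lem}\label{lem:apriori}
If $\rho\le1/36$, then $V\ge1/2$, and $SV^{-1}$ and $U$ belong to $\A$ and have norm at most $7/2$. If moreover $\Im z>0$ and $\xi\in\K$ satisfies $(z-SV^{-1})\xi=1$, then $\varphi(\xi)=G(z)$.
\end{lem}

\begin{proof}
Let $Y_i:=X_i^2\one_{[-1/2,1/2]}(X_i)$. Then $0\le Y_i\le1/4$, $\sum_i\varphi(Y_i)\ge1-4\rho$, and $\sum_i\varphi(Y_i^2)\le\rho$. Applying \eqref{eq:voi} to $Y_i-\varphi(Y_i)$, we get
\[
V^2\ge\sum_iY_i\ge1-4\rho-\tfrac14-2\sqrt\rho\ge\tfrac14 .
\]
Take a unit vector $\xi'\in\K$ and let $\xi:=V^{-1}\xi'$. Then $\|\xi\|_2\le2$ and $\sum_i\|X_i\xi\|_2^2=1$. Let $Q_i$ be the projection onto $\K_i$. By orthogonality, $\|\sum_iQ_iX_i\xi\|_2\le1$. In the representation \eqref{eq:unitary}, the vector $(1-Q_i)X_i\xi$ is the mean of $x\xi(x)$. Thus
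\[
(1-Q_i)X_i\xi=m_i(1-Q_i)\xi+\int_{|x|\le1}x\,(Q_i\xi)(x)\,\nu_i(dx)+\int_{|x|>1}x\,\xi(x)\,\nu_i(dx),
\]
which has norm at most $2|m_i|+\sqrt{s_i}\|Q_i\xi\|_2+\sqrt{\eta_i}\|X_i\xi\|_2$. Summation and the Cauchy--Schwarz inequality yield
\[
\|SV^{-1}\xi'\|_2\le1+2\rho+2\sqrt{1+\rho}+\sqrt\rho\le\tfrac72 .
\]
Hence $S^2\le\frac{49}4V^2$. It follows that $\pm S\le|S|\le\frac72V$, and so $\|U\|\le7/2$.

For the last claim, $SV^{-1}=V^{1/2}UV^{-1/2}$ gives $\xi=V^{1/2}(z-U)^{-1}V^{-1/2}$. With $e_N:=\one_{[0,N]}(V)$, the operator $e_NV^{1/2}$ is bounded, so traciality gives $\varphi(e_N\xi)=\varphi((z-U)^{-1}e_N)$. Now let $N\to\infty$.
\end{proof}

\section{An equation for the Cauchy transform}\label{sec:sub}

In this section we construct two explicit perturbations $\Phi,\Psi$ of the function $(z,\gamma)\mapsto(z-\gamma)^{-1}$ such that $G(z)=\Psi(z,\gamma)$ for a suitable solution of $\gamma=\Phi(z,\gamma)$.

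\subsection{Linearization}
Consider the operators $T=d+k$ on $C[0,1]$ given by
\begin{equation}\label{eq:operators}
(Th)(t)=d(t)h(t)+\int_0^1k(t,t')h(t')\,\lambda(dt'),\qquad d\in C[0,1],\quad k\in C([0,1]^2).
\end{equation}
We denote the operator norm on $C[0,1]$ by $|\cdot|$. Since $\lambda$ has no atoms,
\[
|T|=\sup_t\Big(|d(t)|+\int|k(t,t')|\,\lambda(dt')\Big).
\]
In particular, $T$ determines $d$ and $k$. We define a unital Banach algebra $\B$ as follows.
\begin{itemize}
\item If $p=2$, then $\B$ consists of the operators \eqref{eq:operators}, with the norm $\|T\|:=\|d\|_\infty+\|k\|_\infty$.
\item If $p=0$, then $\B$ is the closure of these operators in the norm $\|T\|:=|T|$.
\end{itemize}
In both cases $|T|\le\|T\|$, and $\diag(d+k):=d$ defines a contractive homomorphism $\B\to C[0,1]$. We call its kernel $\I$. All $O$-terms in $\B$ refer to $\|\cdot\|$.

Let $\one$ be the constant function, let $M$ be multiplication by $t$, and let $P\in\I$ be the projection $Ph:=(\int h\,d\lambda)\one$. With $\langle T\rangle:=\int T\one\,d\lambda$, we have $PTP=\langle T\rangle P$. For $z\in\CC$ and $x\in\R$, put
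\[
D:=1+(z-1)P,\qquad N:=DM,\qquad A(x):=x^2N-xP .
\]
Our linearization of $z-SV^{-1}$ is the formal sum $D(1-M)+\sum_iA(X_i)$. Its precise meaning will appear in the proof of Proposition \ref{prop:ident}.

Next we specify the range of the parameters. The Cauchy transform $G_\omega$ of $\omega$ extends continuously to $\{\Im z\ge0\}$. There it satisfies $|G_\omega|\le1$ and $G_\omega+1/G_\omega=z$. It is real on $\R\setminus(-2,2)$ and has negative imaginary part elsewhere. Let $\DD:=\{z:|z|\le4,\ \Im z\ge0\}$, and fix $c_0\in(0,1/8]$ such that $\Im G_\omega(z)<-2c_0$ for all $z\in\DD$ with $|\Re z|\le7/4$. Define $\Omega:=\Omega_e\cup\Omega_b$, where
\begin{align*}
\Omega_e&:=\{(z,\gamma):|z|<5,\ |\gamma|<5/4,\ |\Re z|>7/4\},\\
\Omega_b&:=\{(z,\gamma):|z|<5,\ |\gamma|<5/4,\ \Im z\ge0,\ \Im\gamma<-c_0\}.
\end{align*}
\emph{If $p=0$, we remove from $\DD$ and $\Omega$ all points with $|z-1|\le\tau$ or $|z+1|\le\tau$.} This leaves $\Omega_e$ unchanged. In both cases,
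\begin{equation}\label{eq:disc}
z\in\DD,\quad|\gamma-G_\omega(z)|\le c_0\qquad\Longrightarrow\qquad(z,\gamma)\in\Omega .
\end{equation}

The next lemma is where self-normalization takes effect. It provides invertibility for \emph{every} real $x$, also when $z$ and $\gamma$ are real. For ordinary sums, the corresponding quantity is $z-\gamma-x$, which then vanishes for some $x$.

\begin{lem}\label{lem:res}
There is a constant $r\in(0,1)$ such that the following holds. Let $(z,\gamma)\in\Omega$ and
\begin{equation}\label{eq:Z}
Z=Dd-\gamma P-k,\qquad d\in C([0,1];\R),\quad\|d-1\|_\infty\le\tau/4,\quad k\in\I,\quad\|k\|\le r .
\end{equation}
Then $T(x):=(Z+A(x))^{-1}$ exists in $\B$ for all $x\in\R$, and $\|T(x)\|\le C(1+|x|^p)$. If in addition $\Im z\ge2$ and $\Im\gamma\le0$, then
\begin{equation}\label{eq:opbounds}
|T(x)|+|x^2MT(x)|+|xPT(x)|\le C,\qquad x\in\R .
\end{equation}
\end{lem}

\begin{proof}
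Put $R:=(d+x^2M)^{-1}$, $v:=1/\langle R\rangle$, and $u:=z-(\gamma+x)/v$. By \eqref{eq:arcsine},
\begin{equation}\label{eq:v}
(1-\tau/4)\sqrt{1+x^2}\le v\le(1+\tau/4)\sqrt{1+x^2}.
\end{equation}
On $\Omega_b$ we have $\Im(uv)\ge c_0$. On $\Omega_e$ we use the inequality $y\sqrt{1+x^2}-|x|\ge\sqrt{y^2-1}$, valid for $y\ge1$, to get
\[
|\Re(uv)|\ge\tfrac74\cdot\tfrac{19}{20}\sqrt{1+x^2}-|x|-\tfrac54\ge\tfrac1{20}.
\]
Thus $|u|\ge c/v$ on $\Omega$. By \eqref{eq:v}, the number $(\gamma+x)/v$ lies within $\tau/2$ of $\operatorname{sgn}x$ once $|x|$ exceeds a constant. If $p=0$, this gives $|u|\ge\tau/2$ for such $x$. In both cases, therefore,
\begin{equation}\label{eq:u}
|u|^{-1}\le Cv^{p/2}.
\end{equation}

Now write
\[
Z+A(x)=(1+\ell-kR)R^{-1},\qquad\ell:=(z-1)P-(\gamma+x)PR .
\]
Since $|PR|=1/v$, we have $|\ell|\le C$. Moreover $\ell^2=(u-1)\ell$, so $(1+\ell)^{-1}=1-\ell/u$, and this has operator norm at most $Cv^{p/2}$. On the other hand, $|kR|\le2\|k\|v^{-p/2}$. Indeed, $|kR|\le\|k\|_\infty\langle R\rangle$ if $p=2$, and $|R|\le2$ if $p=0$. For small $r$, a Neumann series therefore shows that $J:=(1+\ell-kR)^{-1}$ exists on $C[0,1]$, with
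\begin{equation}\label{eq:J}
|J|\le2|1-\ell/u|\le Cv^{p/2},\qquad T(x)=RJ .
\end{equation}
For $p=0$, the series converges in $\B$, which proves the first claim. For $p=2$, use $J=1-J(\ell-kR)$. The operator $\ell-kR$ has a continuous kernel bounded by $Cv$. Applying $J$ in the first variable shows that $J(\ell-kR)$ has a continuous kernel bounded by $Cv|J|\le Cv^2$. So $J\in\B$ and $\|T(x)\|\le Cv^2$.

Finally, if $\Im z\ge2$ and $\Im\gamma\le0$, then $|u|\ge2$, and \eqref{eq:J} gives $|J|\le C$. As $|R|$, $|x^2MR|$, and $|xPR|$ are bounded, \eqref{eq:opbounds} follows.
\end{proof}

From now on we write
\[
q:=(z-\gamma)^{-1},\qquad w_0:=(D-\gamma P)^{-1}=1-P+qP .
\]
Taking $x=0$ and $d=1$ in \eqref{eq:u} shows that $1/7\le|q|\le C$ on $\Omega$.

\subsection{Solving the subordination equations}
Lemma \ref{lem:res} requires the diagonal part $d$ to be real. We therefore solve the diagonal part of the equations first. It depends on neither $z$ nor $\gamma$.

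\begin{lem}\label{lem:diag}
There are real functions $d_i,H_i\in C[0,1]$, $1\le i\le n$, such that
\[
\int(d_i+x^2M)^{-1}\nu_i(dx)=(d_i+H_i)^{-1},\qquad d_i=1-M+\sum_{j\ne i}H_j .
\]
They satisfy $H_i=s_iM+O(\eta_i)$ and $d_i=1+O(\sqrt\rho)$.
\end{lem}

\begin{proof}
For complex $y$ with $|y-1|\le1/2$ and for $t\in[0,1]$, we have
\[
(y+tx^2)^{-1}=y^{-1}-y^{-2}tx^2\one_{\{|x|\le1\}}+O(\min\{x^4,1\}).
\]
Integrating, inverting, and using $s_i^2\le\eta_i$, we obtain
\[
\widetilde H_i(y,t):=\Big(\int(y+tx^2)^{-1}\nu_i(dx)\Big)^{-1}-y=ts_i+O(\eta_i).
\]
By Cauchy's estimate, $\partial_y\widetilde H_i=O(\eta_i)$ for $|y-1|\le1/4$. Consider the map
\[
(d_i)_i\mapsto\Big(t\mapsto1-t+\sum_{j\ne i}\widetilde H_j(d_j(t),t)\Big)_i
\]
on tuples of real continuous functions with $\max_i\|d_i-1\|_\infty\le1/4$. Its components are $1+O(\sqrt\rho)$, and its Lipschitz constant in the maximum norm is $O(\rho)$. Take its fixed point and put $H_i(t):=\widetilde H_i(d_i(t),t)$.
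\end{proof}

Call a function on $\Omega$ with values in $\CC$ or $\B$ \emph{regular} if it is continuous, holomorphic in $\gamma$ for fixed $z$, holomorphic in the interior of $\Omega$, and commutes with complex conjugation on $\Omega_e$. Conjugation on $\B$ is induced by $d+k\mapsto\bar d+\bar k$.

\begin{prop}\label{prop:system}
There are regular functions $Z_1,\dots,Z_n,Y:\Omega\to\B$ and $\Phi:\Omega\to\CC$, with each $Z_i$ of the form \eqref{eq:Z} and $Y$ invertible, such that
\begin{gather}
\int(Z_i+A(x))^{-1}\nu_i(dx)=Y^{-1},\qquad1\le i\le n,\label{eq:sys1}\\
\sum_iZ_i-(n-1)Y=D(1-M)+(\Phi-\gamma)P .\label{eq:sys2}
\end{gather}
Both $Z_i$ and $Y$ equal $D-\gamma P+O(\sqrt\rho)$, and $Y^{-1}=Z_i^{-1}+O(s_i+\eta_i)$. Moreover, $\Phi$ and the regular function $\Psi:=(Y^{-1}\one)(0)$ satisfy
\begin{equation}\label{eq:PhiPsi}
\Phi=q+\alpha q^3(q-z)+O(\rho),\qquad\Psi=\Phi+\tfrac12\alpha q^2+O(\rho).
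\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: A single summand.} For $k_j\in\I$ with $\|k_j\|<r$, set
\[
Z_j:=Dd_j-\gamma P-k_j,\qquad w_j:=Z_j^{-1},\qquad g_j:=\int(Z_j+A(x))^{-1}\nu_j(dx).
\]
By Lemma \ref{lem:res}, $\|w_j\|\le C$, and the integrand is dominated by the integrable function $C(1+|x|^p)$. Hence $g_j$ is continuous in $(z,\gamma,k_j)$, holomorphic in $(\gamma,k_j)$, and jointly holomorphic in the interior of its domain.

For $|x|\le1$, we iterate the resolvent identity four times. For $|x|>1$, we use Lemma \ref{lem:res} directly. This gives
\begin{multline}\label{eq:expand}
(Z_j+A(x))^{-1}=w_j+\one_{\{|x|\le1\}}\,w_j\big[xP+x^2(\langle w_j\rangle P-N)+x^3K(w_j)\big]w_j\\+O(\min\{x^4,|x|^p\}),
\end{multline}
where $K(w):=PwPwP-NwP-PwN$. Consequently,
\begin{equation}\label{eq:g}
g_j=w_j+w_j\big[s_j(\langle w_j\rangle P-N)+\beta_jK(w_j)\big]w_j+O(\eta_j).
\end{equation}
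The bracket is $O(s_j)$, and $s_j^2\le\eta_j$. So $g_j$ is invertible, and $Z_j-g_j^{-1}$ equals this bracket up to $O(\eta_j)$. Define $E_j$ by
\begin{equation}\label{eq:E}
g_j^{-1}=Z_j+DH_j-s_j\langle w_j\rangle P-E_j .
\end{equation}
Since $\diag$ is a homomorphism with $\diag D=1$, Lemma \ref{lem:diag} gives $\diag g_j^{-1}=d_j+H_j$. Together with $DH_j=s_jN+O(\eta_j)$, this shows that
\begin{equation}\label{eq:Eest}
E_j\in\I,\qquad E_j=\beta_jK(w_j)+O(\eta_j).
\end{equation}

\emph{Step 2: The fixed point.} Equip $\I^n$ with the maximum norm, and consider on its open ball of radius $r$ the holomorphic map
\[
(k_i)_i\mapsto\Big(\sum_{j\ne i}E_j-s_i\langle w_i\rangle P\Big)_i .
\]
By \eqref{eq:small} and \eqref{eq:Eest}, its values lie in $\I^n$ and are $O(\sqrt\rho)$. By Cauchy's estimate, it is a contraction of the closed ball of radius $r/2$, uniformly on $\Omega$. The iterates starting from $0$ are regular functions of $(z,\gamma)$ and converge uniformly, so the fixed point is regular. From now on, $(k_i)_i$ denotes this fixed point. Then $Z_i=D-\gamma P+O(\sqrt\rho)$, and \eqref{eq:E} becomes
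\begin{equation}\label{eq:Y}
g_i^{-1}=D\Big(1-M+\sum_jH_j\Big)-\gamma P-\sum_jE_j=:Y
\end{equation}
for every $i$. This is \eqref{eq:sys1}. Put $\Phi:=\sum_js_j\langle w_j\rangle$. Summing \eqref{eq:E} gives
\[
\sum_j(Z_j-Y)=-D\sum_jH_j+\Phi P+\sum_jE_j ,
\]
and adding \eqref{eq:Y} yields \eqref{eq:sys2}.

\emph{Step 3: The expansions.} We have $w_j=w_0+O(\sqrt\rho)$. So \eqref{eq:small} and \eqref{eq:Eest} give $\sum_jE_j=\alpha K_0+O(\rho)$, where $K_0:=K(w_0)=q^2P-q(NP+PN)$. Since $1-M+\sum_jH_j=1+O(\rho)$, we obtain
\[
Y=D-\gamma P-\alpha K_0+O(\rho),\qquad Y^{-1}=w_0+\alpha w_0K_0w_0+O(\rho).
\]
As $\int t\,\lambda(dt)=1/2$, we have $(N\one)(t)=t+(z-1)/2$ and $PN\one=(z/2)\one$. Thus $(K_0\one)(t)=q(q-z)-q(t-\frac12)$. The operator $w_0$ multiplies constants by $q$ and fixes the function $t-\frac12$. Therefore
\begin{equation}\label{eq:Yone}
(Y^{-1}\one)(t)=q+\alpha q^3(q-z)-\alpha q^2\big(t-\tfrac12\big)+O(\rho).
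\end{equation}
By \eqref{eq:g}, $Y^{-1}=w_j+O(s_j+\eta_j)$, and hence $\Phi=\langle Y^{-1}\rangle+O(\rho)$. Integrating \eqref{eq:Yone} against $\lambda$ and evaluating it at $t=0$ now give \eqref{eq:PhiPsi}.
\end{proof}

\begin{cor}\label{cor:solutions}
If $(z,\gamma)\in\Omega$ and $\gamma=\Phi(z,\gamma)$, then
\[
\gamma+\gamma^{-1}=z+\alpha+O(\rho),\qquad\Psi(z,\gamma)=\gamma+\tfrac12\alpha\gamma^2+O(\rho).
\]
\end{cor}

\begin{proof}
By \eqref{eq:PhiPsi}, $\gamma=q+O(\sqrt\rho)$. This gives the second formula. Since $z=\gamma+1/q$, it also gives $q-z=-1/q+O(\sqrt\rho)$. Using \eqref{eq:PhiPsi} again, we find $\gamma=q-\alpha q^2+O(\rho)$. Hence $1/\gamma=1/q+\alpha+O(\rho)$, which is the first formula.
\end{proof}

\subsection{Recovering the Cauchy transform}
The construction above involves only the measures $\nu_i$. We now use freeness to connect it with $U$.

\begin{prop}\label{prop:ident}
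If $(z,\gamma)\in\Omega$ satisfies $\Im z\ge2$, $\Im\gamma\le0$, and $\gamma=\Phi(z,\gamma)$, then $G(z)=\Psi(z,\gamma)$.
\end{prop}

\begin{proof}
Let $\mathcal F:=C([0,1];\K)$ with the supremum norm. Formula \eqref{eq:operators}, extended by continuity if $p=0$, lets each $T\in\B$ act on $\mathcal F$ with norm at most $|T|$. This action preserves $C([0,1];\K_i^\perp)$.

Let $x\mapsto T(x)\in\B$ be continuous with $\sup_x|T(x)|<\infty$, and let $h\in C([0,1];\K_i^\perp)$. We define $T[h]_i(t)\in\K$ to be the vector that corresponds under \eqref{eq:unitary} to the function $x\mapsto(T(x)h)(t)$. By dominated convergence, $T[h]_i\in\mathcal F$, and
\begin{equation}\label{eq:L2}
\|T[h]_i\|_{\mathcal F}^2\le\|h\|_{\mathcal F}^2\int|T(x)|^2\nu_i(dx).
\end{equation}
For a constant $T_0\in\B$, we have $T_0[h]_i=T_0h$ and, by Fubini's theorem, $T_0(T[h]_i)=(T_0T)[h]_i$. If $\int T\,d\nu_i=0$, then $T[h]_i$ takes its values in $\K_i$.

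\emph{Step 1: Construction of a vector.} Put $T_i(x):=(Z_i+A(x))^{-1}$ and
\[
\Theta_i(x):=(T_i(x)-Y^{-1})Y=T_i(x)Y-1 .
\]
By \eqref{eq:sys1}, $\int\Theta_i\,d\nu_i=0$. Note that $w_iPw_iY=qP+O(\sqrt\rho)$, and that $|q|\le1/2$ because $\Im(z-\gamma)\ge2$. Using \eqref{eq:expand} for $|x|\le1$ and \eqref{eq:opbounds} for $|x|>1$, we obtain
\[
|\Theta_i(x)|\le\big(\tfrac12+C\sqrt\rho\big)|x|\one_{\{|x|\le1\}}+C\big(\min\{x^2,1\}+s_i+\eta_i\big).
\]
Minkowski's inequality and \eqref{eq:small} yield
\begin{equation}\label{eq:contraction}
\Big(\sum_i\int|\Theta_i|^2\,d\nu_i\Big)^{1/2}\le\tfrac12+C\sqrt\rho<1 .
\end{equation}
Regard $\psi_0:=Y^{-1}\one$ as a function with values in $\CC1\subset\K$, and consider the system
\[
\psi_i=\Theta_i\Big[\psi_0+\sum_{1\le j\le n,\ j\ne i}\psi_j\Big]_i,\qquad\psi_i\in C([0,1];\K_i),\quad1\le i\le n .
\]
Since the spaces $\K_j$ are orthogonal, the sum over $j$ takes values in $\K_i^\perp$ and has norm at most $(\sum_{j=1}^n\|\psi_j\|_{\mathcal F}^2)^{1/2}$. By \eqref{eq:L2} and \eqref{eq:contraction}, the right-hand sides therefore define a contraction with respect to the latter norm. Take its fixed point, and put
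\[
\psi:=\psi_0+\psi_1+\dots+\psi_n,\qquad h_i:=Y(\psi-\psi_i)\in C([0,1];\K_i^\perp).
\]
Then
\begin{equation}\label{eq:psi}
\psi=(1+\Theta_i)[\psi-\psi_i]_i=T_i[h_i]_i,\qquad\sum_{i=1}^nh_i=(n-1)Y\psi+\one .
\end{equation}

\emph{Step 2: The linearized equation.} Let $\bar\psi:=\int\psi\,d\lambda$. By \eqref{eq:opbounds} and \eqref{eq:psi}, the function $X_i^2M\psi=(x^2MT_i)[h_i]_i$ and the constant function $X_i\bar\psi=(xPT_i)[h_i]_i$ belong to $\mathcal F$. So the identity $(Z_i+A(x))T_i(x)=1$ gives
\[
Z_i\psi+D(X_i^2M\psi)-X_i\bar\psi=h_i .
\]
Sum over $i$ and use \eqref{eq:sys2}, \eqref{eq:psi}, and $\Phi=\gamma$. For the function $\Lambda\in\mathcal F$ defined by $\Lambda(t):=(1-t+tV^2)\psi(t)$, the result is
\[
(D\Lambda)(t)=1+S\bar\psi,\qquad t\in[0,1].
\]
Both the right-hand side and $D\Lambda-\Lambda=(z-1)P\Lambda$ are constant in $t$. Hence $\Lambda$ is constant, with value $\xi:=\Lambda(0)=\psi(0)$, and $D\Lambda=z\xi$. It follows that $\psi(t)=(1-t+tV^2)^{-1}\xi$. By \eqref{eq:arcsine} and the spectral theorem, $\bar\psi=V^{-1}\xi$. We have thus shown that $(z-SV^{-1})\xi=1$. Since $\varphi$ vanishes on each $\K_i$, Lemma \ref{lem:apriori} gives
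\[
G(z)=\varphi(\psi(0))=\psi_0(0)=\Psi(z,\gamma).\qedhere
\]
\end{proof}

\section{Superconvergence: Proofs of the main results}\label{sec:proofs}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:nomoments}}
We solve the equation $\gamma=\Phi(z,\gamma)$ first near $\pm2$ and then on the rest of $\DD$. After that, we read off the density. Recall that $\Phi=q+O(\sqrt\rho)$, and fix $\varepsilon:=10^{-4}$.

\medskip
\noindent\emph{Step 1: The edges.} Let $|\gamma-1|<1/8$, so that $|\gamma+1/\gamma-2|\le1/56$. On the circle $|z-2|=1/8$, the function
\[
\gamma-q=\frac{\gamma\,(z-\gamma-1/\gamma)}{z-\gamma}
\]
is bounded away from zero. By Rouch\'e's theorem, $\gamma-\Phi(\cdot,\gamma)$ has exactly one zero $\zeta(\gamma)$ inside this circle, counted with multiplicity. The function $\zeta$ is holomorphic, and by uniqueness it is real for real $\gamma$. Corollary \ref{cor:solutions} gives
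\[
\zeta(\gamma)=\gamma+\gamma^{-1}-\alpha+O(\rho).
\]
Thus $\zeta'(\gamma)=1-\gamma^{-2}+O(\rho)$ for $|\gamma-1|\le1/9$. By Rouch\'e's theorem again, $\zeta'$ has exactly one zero $\gamma_*$ in this disc. It is real, and $\gamma_*=1+O(\rho)$. Define the real number
\begin{equation}\label{eq:b}
b:=\zeta(\gamma_*)=2-\alpha+O(\rho).
\end{equation}

The holomorphic function $(\zeta(\gamma)-b)/(\gamma-\gamma_*)^2$ equals $\gamma^{-1}+O(\rho)$ on the circle $|\gamma-1|=1/9$. By the maximum principle, the same holds inside. Taking its principal square root, we can write $\zeta-b=\chi^2$, where $\chi$ is holomorphic, real on the real axis, and satisfies
\[
\chi=\chi_0+O(\rho),\qquad\chi_0(\gamma):=\gamma^{1/2}-\gamma^{-1/2}.
\]
The function $\chi_0$ has one zero in the disc, satisfies $|\chi_0|>1/10$ on its boundary, and has the inverse
\[
\Gamma_0(y):=1+\tfrac12y^2+y\sqrt{1+y^2/4}.
\]
So for $|y|<1/20$, the equation $\chi(\gamma)=y$ has exactly one solution $\Gamma(y)$ in the disc. The function $\Gamma$ is holomorphic and real on the real axis, and
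\[
\Gamma(y)=\Gamma_0\big(\chi_0(\Gamma(y))\big)=\Gamma_0(y)+O(\rho).
\]
By construction, $(z,\gamma)=(b+y^2,\Gamma(y))$ solves $\gamma=\Phi(z,\gamma)$. Corollary \ref{cor:solutions} therefore yields
\begin{equation}\label{eq:edgePsi}
\Psi(b+y^2,\Gamma(y))=\Gamma_0(y)+\tfrac12\alpha\Gamma_0(y)^2+e(y),
\end{equation}
where $e=O(\rho)$ is holomorphic and real on the real axis. By Cauchy's estimate,
\begin{equation}\label{eq:Ime}
|\Im e(y)|\le C\rho\,|\Im y|,\qquad|y|\le1/40 .
\end{equation}

For $z\in\DD$ with $|z-2|\le2\varepsilon$, put $y(z):=-\sqrt{z-b}$, using the principal branch. Then $|y(z)|\le1/40$, and the formula $G_\omega(z)=\frac12(z-\sqrt{z^2-4})$ shows that
\begin{equation}\label{eq:Gamma0}
\Gamma_0(y(z))=G_\omega(z-b+2).
\end{equation}

The functions $-\Phi(-z,-\gamma)$ and $-\Psi(-z,-\gamma)$ satisfy \eqref{eq:PhiPsi} on $\Omega_e$ with $-\alpha$ in place of $\alpha$. Hence the same construction applies near $-2$ and produces a real number
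\begin{equation}\label{eq:a}
a=-2-\alpha+O(\rho).
\end{equation}
Below we write out the arguments for the right edge only.

\medskip
\noindent\emph{Step 2: Extension of $G$ to the real axis.} Let $\DD'$ be the set of all $z\in\DD$ with $|z-2|\ge\varepsilon$ and $|z+2|\ge\varepsilon$. For $z\in\DD'$ and $g:=G_\omega(z)$, we have
\[
\gamma-q=-\frac{(\gamma-g)(\gamma-1/g)}{z-\gamma},\qquad|g-1/g|=|z^2-4|^{1/2}\ge\varepsilon .
\]
Put $c_1:=\frac12\min\{c_0,\varepsilon\}$. Then $|\gamma-q|\ge c_1^2/7$ on the circle $|\gamma-g|=c_1$. By \eqref{eq:disc} and Rouch\'e's theorem, $\gamma=\Phi(z,\gamma)$ has exactly one solution $\gamma(z)$ with $|\gamma(z)-G_\omega(z)|<c_1$, and this solution is simple. Since $\Phi$ is regular, $\gamma(z)$ is continuous on $\DD'$, holomorphic in its interior, and real for real $z$ with $|z|\ge2+\varepsilon$.

Proposition \ref{prop:ident} applies for $z$ near $3i$. The interior of $\DD'$ is connected, so the identity theorem gives
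\begin{equation}\label{eq:bulkG}
G(z)=\Psi(z,\gamma(z))
\end{equation}
throughout this interior. If $z\in\DD$ and $\varepsilon\le|z-2|\le2\varepsilon$, then \eqref{eq:b}, \eqref{eq:Gamma0}, and the uniform continuity of $G_\omega$ imply $|\Gamma(y(z))-G_\omega(z)|<c_1$ for small $\rho$. By uniqueness, $\Gamma(y(z))=\gamma(z)$ for these $z$. Another application of the identity theorem gives
\begin{equation}\label{eq:edgeG}
G(z)=\Psi\big(z,\Gamma(y(z))\big),\qquad|z-2|<2\varepsilon,\quad\Im z>0 .
\end{equation}
Thus $G$ extends continuously to $\DD$. By the Stieltjes inversion formula, $\mu$ has the continuous density $f:=-\pi^{-1}\Im G$ on $\DD\cap(-4,4)$. By Lemma \ref{lem:apriori}, it has no mass outside $(-4,4)$.

\medskip
\noindent\emph{Step 3: The density.} For $b\le x<4$, the boundary values in \eqref{eq:bulkG} and \eqref{eq:edgeG} are real, so $f(x)=0$. Likewise $f(x)=0$ for $-4<x\le a$. For the remaining points we use
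\begin{equation}\label{eq:Im}
-\frac1\pi\Im\Big(G_\omega(x')+\frac\alpha2G_\omega(x')^2\Big)=\frac1{2\pi}\sqrt{4-x'^2}\,\Big(1+\frac{\alpha x'}2\Big),\qquad|x'|\le2 .
\end{equation}

Let $2-2\varepsilon<x<b$ and $x':=x-b+2$, so that $y(x)=-i\sqrt{b-x}$. By \eqref{eq:edgeG} and \eqref{eq:edgePsi}--\eqref{eq:Gamma0}, the density $f(x)$ equals \eqref{eq:Im} up to $O(\rho\sqrt{b-x})$. Here $\alpha x'=\alpha x+O(\rho)$, and \eqref{eq:b} and \eqref{eq:a} give
\[
4-x'^2=(b-x)(x-b+4)=(b-x)(x-a)(1+O(\rho)).
\]
Therefore
\begin{equation}\label{eq:final}
f(x)=\frac1{2\pi}\sqrt{(x-a)(b-x)}\,\Big(1+\frac{\alpha x}2+O(\rho)\Big).
\end{equation}
The same formula holds near $a$.

Now let $x\in\DD\cap[-2+\varepsilon,2-\varepsilon]$, and put $x':=x+\alpha$, $g':=G_\omega(x')$, and $\gamma:=\gamma(x)$. By Corollary \ref{cor:solutions},
\[
(\gamma-g')(\gamma-1/g')=\gamma\,(\gamma+\gamma^{-1}-x')=O(\rho).
\]
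Since $|\gamma-1/G_\omega(x)|\ge\varepsilon/2$, we have $|\gamma-1/g'|\ge\varepsilon/4$ for small $\rho$. Hence $\gamma=g'+O(\rho)$. By \eqref{eq:bulkG} and Corollary \ref{cor:solutions}, $f(x)$ equals \eqref{eq:Im} up to $O(\rho)$. As $4-x'^2=(x-a)(b-x)+O(\rho)$ is bounded away from zero, we obtain \eqref{eq:final} again.

The spectrum of $U$ is $\supp\mu$ because $\varphi$ is faithful. Its minimum and maximum are therefore $a$ and $b$, and for $p=2$ it equals $[a,b]$. In view of \eqref{eq:b}, \eqref{eq:a}, and \eqref{eq:final}, this proves Theorem \ref{thm:main} and the first part of Theorem \ref{thm:nomoments}.

\medskip
\noindent\emph{Step 4: The convergence statements in Theorem \ref{thm:nomoments}.} Suppose that $\rho_n^*\to0$. Then $\alpha_n\to0$ by \eqref{eq:small}, so $a_n\to-2$ and $b_n\to2$. For each $\tau$, the densities converge uniformly to $f_\omega$ outside the two intervals of radius $\tau$ around $\pm1$. Since $f_\omega\le1/\pi$,
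\[
\limsup_{n\to\infty}\TV(\mu_n,\omega)=\limsup_{n\to\infty}\,\sup_E\big(\omega(E)-\mu_n(E)\big)\le\frac{4\tau}\pi .
\]
Hence $\TV(\mu_n,\omega)\to0$. Extend the quantile function of $\mu_n$ to $[0,1]$ by the values $a_n$ and $b_n$. These monotone functions converge pointwise to the continuous quantile function of $\omega$, and thus uniformly. So $W_\infty(\mu_n,\omega)\to0$. This implies that the moments converge and that the spectra converge to $[-2,2]$ in the Hausdorff distance, which gives strong convergence.

Finally, let the common distribution $\nu$ of the unscaled variables be centered and in the domain of attraction of the normal law. Put $l(y):=\int_{|x|\le y}x^2\nu(dx)$. It is classical that $l$ is slowly varying, that $nl(B_n)/B_n^2\to1$ for a suitable sequence $B_n\to\infty$, and that
\[
y^2\nu(|x|>y)+y\int_{|x|>y}|x|\,\nu(dx)+y^{-2}\int_{|x|\le y}x^4\,\nu(dx)=o(l(y)),\qquad y\to\infty;
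\]
see \cite[Lemma 1]{CSW}. Taking $y=B_n$ and using that $\nu$ is centered, we get $\rho_n^*\to0$.\qed

\subsection{Proofs of Corollaries \ref{cor:rates} and \ref{cor:iid}}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
The function $(2\pi)^{-1}\sqrt{((x-a)(b-x))_+}$ increases with the interval $[a,b]$ and has integral $(b-a)^2/16$. As an element of $L^1(\R)$, it is therefore locally Lipschitz in $(a,b)$. So Theorem \ref{thm:main} gives
\begin{equation}\label{eq:L1}
\int_\R\Big|f_n(x)-\Big(1+\frac{\alpha_nx}2\Big)f_\omega(x+\alpha_n)\Big|\,dx\le C\rho_n .
\end{equation}
Since $f_\omega$ is absolutely continuous with integrable derivative, $\TV(\mu_n,\omega)\le C\delta_n$ follows.

Let $F$ be the distribution function of the image of $\mu_n$ under the increasing affine map from $[a_n,b_n]$ onto $[-2,2]$, and let $F_\omega$ be that of $\omega$. The affine map moves points by $O(\delta_n)$, and the image has density $(1+O(\delta_n))f_\omega$. Hence
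\[
|F-F_\omega|\le C\delta_n\min\{F_\omega,1-F_\omega\}.
\]
As $f_\omega$ is monotone on each half of $[-2,2]$, we have $\min\{F_\omega,1-F_\omega\}\le2f_\omega$. Equivalently, $(F_\omega^{-1})'(u)\le2/\min\{u,1-u\}$ for $0<u<1$. Since $\delta_n\le2\sqrt c$ is small, the mean value theorem gives $|F_\omega^{-1}(F(x))-x|\le C\delta_n$ on $(-2,2)$. This proves the bound for $W_\infty$.

For every $\varepsilon>0$, we have $\rho_n\le\varepsilon^2+\sum_i\int_{|x|>\varepsilon}x^2\nu_i(dx)$. So Lindeberg's condition implies $\rho_n\to0$, and hence $\delta_n\to0$. The remaining claims now follow from \eqref{eq:density} and \eqref{eq:errors}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iid}]
Let $\nu$ be the distribution of $X_1$. By dominated convergence, $\sqrt n\,\alpha_n\to\kappa$ and
\[
\sqrt n\,\rho_n=\int|x|^3\min\Big\{\frac{|x|}{\sqrt n},\frac{\sqrt n}{|x|}\Big\}\,\nu(dx)\to0 .
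\]
The claim on the endpoints follows from \eqref{eq:errors}. The translates of $f_\omega$ depend differentiably on the shift in $L^1(\R)$. So \eqref{eq:L1} yields
\[
\sqrt n\,(f_n-f_\omega)\to\kappa\Big(f_\omega'+\frac x2f_\omega\Big)=\kappa h'\quad\text{in }L^1(\R),\qquad h(x):=\frac{(x^2+2)\sqrt{(4-x^2)_+}}{12\pi}.
\]
Therefore $\sqrt n\,\Delta(\mu_n,\omega)\to|\kappa|\max h$ and $\sqrt n\,\TV(\mu_n,\omega)\to\frac12|\kappa|\int|h'|$. The function $h$ is even. It increases from $h(0)=1/(3\pi)$ to $h(\sqrt2)=\sqrt2/(3\pi)$ and then decreases to $h(2)=0$. This gives the two constants.

If $\kappa=0$, then $|\alpha_n|\le n^{-1/2}\int_{|x|>\sqrt n}|x|^3\nu(dx)\le\varphi(X_1^4)/n$. Also $\rho_n\le\varphi(X_1^4)/n$, so the last claim follows from Corollary \ref{cor:rates}.
\end{proof}

Two examples show the limits of the theorems.

\begin{rem}\label{rem:sharp}
\begin{enumerate}[(i)]
\item Let each $X_i$ take the values $\pm1$ with equal probability. Then $V_n^2=n$, $\alpha_n=0$, and $\rho_n=1/n$. The measure $\mu_n$ is a rescaled Kesten--McKay law with $b_n=2\sqrt{1-1/n}$. So the remainder in \eqref{eq:errors} is of exact order $\rho_n$.

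\item The neighborhoods of $\pm1$ cannot be included in Theorem \ref{thm:nomoments}. In (i), replace $X_1$ by $yQ$, where $Q$ is a projection of trace $1/n$ and $y>B_n:=\sqrt n$. Then $\rho_n^*\le3/n$ and $V_n^2=y^2Q+n-1$. For fixed $n$, it follows that $\|U_nQ-Q\|\to0$ as $y\to\infty$. Hence, for large $y$, the measure $\mu_n$ gives mass at least $1/n$ to any prescribed neighborhood of $1$, and no bound on its density there is possible in terms of $\rho_n^*$. Replacing $y$ by $-y$ gives the same conclusion at $-1$.
\end{enumerate}
\end{rem}

\end{document}
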